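# A SHORT PROOF OF MONOTONICITY FOR OPTIMAL MULTI-WAY SEARCH TREES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gotlieb proved that, when the missing-key weights are zero, the first and last keys on the root page of an optimal multi-way search tree move monotonically with the ends of the key range. We give a short proof, under the same hypothesis, which applies to every key on the root page. A tree with page capacity $m$ is written as an increasing sequence of numbers in base $m+1$, and two such sequences are replaced by their termwise maximum and minimum. The known $O(N^2\log(m+1))$ construction time for $N$ keys without missing-key weights follows.

**Key words.** optimal weighted search trees, monotonicity, dynamic programming

**1. Introduction.** This paper concerns search trees whose nodes are pages holding up to $m$ keys. The main theorem of Gotlieb [1, Theorem 1] says that, if unsuccessful searches have weight zero, the optimal choices for the first and last root keys move to the right as either end of the key range moves to the right. This saves a factor of $N$ in the dynamic program for an optimal tree on $N$ keys. We prove the theorem by a single exchange between two optimal solutions. Section 2 fixes the notation, and § 3 recalls how monotonicity is used in the construction. The proof is in § 4, which depends only on § 2.

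Monotonicity for binary trees is due to Knuth [2]. Gotlieb generalizes Knuth's argument: he inducts on the number of keys, treats leftmost and rightmost roots together, raises one weight continuously from zero, and splices trees along their rightmost paths. The standard simplification of Knuth's proof is that of Yao [3]; see also [4]. It establishes a quadrangle inequality for the optimal costs, by induction on the length of the range with cases according to the positions of the roots, and then deduces monotonicity of the minimizers. As we recall it, [3] also extends this method to multi-way trees with weights on the keys, and is thus the closest earlier work; we have not rechecked its text, and use nothing from it. The proof given here needs no inequality between optimal costs, no variation of weights, and no induction over optimal subproblems. Its only inductions convert a single tree into a list of numbers and back.

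Both ingredients are old. Describing a tree by fractions goes back at least to Gilbert and Moore [5] and Mehlhorn [6]. Our Lemma 1 is akin to the conditions of Yeung, Nakatsu and Sheinwald for the existence of alphabetic codes, surveyed in [7, § 5]. Exchanging two solutions for their maximum and minimum is the basic step of lattice programming [8], and is also familiar as the uncrossing of shortest paths. Our contribution is the observation that the first device makes the second apply directly to search trees. We do not know of an earlier proof along these lines.

**2. The problem.** Fix a page capacity $m\ge1$ and keys $1,\dots,N$ with weights $p_1,\dots,p_N\ge0$. For $0\le i\le j\le N$, write $\langle i,j\rangle$ for the keys $i+1,\dots,j$, and $w(i,j)$ for their total weight.

A *tree* on $\langle i,j\rangle$ is empty if $i=j$. Otherwise it has a root page containing $s$ of the keys, $1\le s\le m$. These divide the other keys into $s+1$ possibly empty runs, each of which carries a subtree. The root page has level one, and the *cost* of the tree is
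$$\sum_{i<h\le j}p_h\cdot\operatorname{level}(h).$$

In the general problem there are also weights $q_0,\dots,q_N$ for searches that fall in the gaps around the keys. *Throughout this paper they are zero.* (It would suffice that $q_1,\dots,q_{N-1}$ vanish. A search below key $1$ ends on the page of that key, so $q_0$ can be added to $p_1$, and likewise $q_N$ to $p_N$.)

A tree is *$k$-rooted* if its root page has exactly $k$ keys. For $1\le k\le m$ and $j-i\ge k$, let $c(i,j,k)$ be the least cost of a $k$-rooted tree on $\langle i,j\rangle$. The root keys $r_1<\dots<r_k$ of a tree attaining this cost form an *optimal root page*. For $1\le u\le k$, put
$$R_u(i,j,k)=\{\,r_u : (r_1,\dots,r_k)\text{ is an optimal root page for }\langle i,j\rangle\,\}.$$
The sets called $L(i,j,k)$ and $R(i,j,k)$ in [1] are $R_1(i,j,k)$ and $R_k(i,j,k)$.

If an unfilled page has a nonempty subtree, a key can be promoted from the root of that subtree, splitting the subtree in two, without increasing any level. Hence none of these costs or sets changes if one requires every non-root page with a nonempty subtree to be full. For the same reason, the least cost $c(i,j)$ of an arbitrary tree on $\langle i,j\rangle$ is $w(i,j)$ when $j-i\le m$, and $c(i,j,m)$ otherwise.

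**3. The dynamic program.** We recall the algorithm of [1, §§ 3–4] to show what is required of the theorem. Put $c(i,j,0)=w(i,j)+c(i,j)$, the cost of an optimal subtree placed one level below the root. Cutting a $k$-rooted tree at its $u$th root key gives
$$c(i,j,k)=\min_{i+u\le h\le j-k+u}\{c(i,h-1,u-1)+p_h+c(h,j,k-u)\},\tag{1}$$
and the set of minimizers is $R_u(i,j,k)$. Only shorter ranges occur on the right, so the tables can be filled in order of increasing $j-i$. The tree is then read off from the stored minimizers.

Fix $k$ and $u$, and let $\rho(i,j)$ be the largest minimizer in (1). If $j-i=k$, it is $i+u$. If $j-i>k$, Theorem 2 below confines it to the interval from $\rho(i,j-1)$ to $\rho(i+1,j)$. For a given length $n=j-i>k$, the number of candidates examined is therefore
$$\sum_{i=0}^{N-n}\bigl(\rho(i+1,i+n)-\rho(i,i+n-1)+1\bigr)\le 2N,$$
since the sum telescopes. Each value of $k$ thus takes $O(N^2)$ time and storage.

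Taking $u=k$ for $k=1,\dots,m$ gives $O(N^2m)$ in all. The refinement in [1], which follows Itai [9], uses fewer values of $k$. Take $u=k$ when $k$ is even and $u=(k+1)/2$ when $k$ is odd. Then only $O(\log(m+1))$ values of $k$ are reached from $m$, and the time and storage are $O(N^2\log(m+1))$. This version relies on monotonicity of a middle root key, which our proof supplies along with that of the outer ones.

**4. Proof of monotonicity.** Let $b=m+1$. A *label* is a nonnegative number with a terminating expansion in base $b$. Let $d(x)$ be the number of digits of $x$ after the point, that is, the least integer $n\ge0$ for which $b^nx$ is an integer. Fix $k$ with $1\le k\le m$.

DEFINITION 1. For sets of integers $A$ and $B$, write $A\lessdot B$ if $\min(a,a')\in A$ and $\max(a,a')\in B$ whenever $a\in A$ and $a'\in B$. This is the relation of [1]: if $a'<a$, then each of the two belongs to both sets.

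DEFINITION 2. A *layout* for $\langle i,j\rangle$ is a sequence of labels
$$0=x_0=\dots=x_i<x_{i+1}<\dots<x_j<x_{j+1}=\dots=x_{N+1}=k+1$$
in which each of the integers $1,\dots,k$ occurs. Its *root page* is $(r_1,\dots,r_k)$, where $x_{r_u}=u$. The layout is *minimum* if, among the layouts for $\langle i,j\rangle$, it minimizes
$$D(x)=\sum_{h=1}^N p_h\,d(x_h).$$
Keys outside $\langle i,j\rangle$ have integer labels and contribute nothing to $D$.

*Proof outline.* Lemmas 1 and 2 show that layouts can stand in for trees, with digits counting levels. The termwise maximum and minimum of two layouts are again layouts, and they give each key the same two labels as before. Theorem 1 follows.

LEMMA 1. (a) *The keys of any tree can be given strictly increasing labels $x_h\in(0,1)$ with $d(x_h)=\operatorname{level}(h)$.*

(b) *If a run of keys has strictly increasing labels $x_h\in(0,1)$, there is a tree on these keys with $\operatorname{level}(h)\le d(x_h)$ for every $h$.*

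*Proof.* (a) Give the $s$ root keys the labels $1/b,\dots,s/b$. Number the subtrees $0,\dots,s$ and label each recursively. In subtree $u$, insert the digit $u$ just after the point, so that $x$ becomes $(u+x)/b$. These labels lie strictly between $u/b$ and $(u+1)/b$, and each has gained one digit.

(b) Use induction on the greatest number of digits; an empty run needs only the empty tree. For each $u\in\{1,\dots,m\}$ that occurs as a first digit, put on the root page the first key whose label begins with $u$. This selects at most $m$ keys. They include every key with a one-digit label, since $u/b$ is the least label beginning with $u$.

The first digit can change only at a selected key. So within each run of unselected keys, the labels share their first digit and have at least two digits. Delete that first digit, and apply the induction hypothesis to obtain a subtree for the run with levels at most $d(x_h)-1$. Attach these subtrees to the root page. If no key was selected, use the single subtree as the whole tree. $\square$

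LEMMA 2. *For $j-i\ge k$, the optimal root pages for $\langle i,j\rangle$ are exactly the root pages of the minimum layouts for $\langle i,j\rangle$.*

*Proof.* Given a $k$-rooted tree, label its root keys $1,\dots,k$. Label its subtrees by Lemma 1(a), adding $u$ to the labels in subtree $u$, $0\le u\le k$. Padding with $0$ and $k+1$ gives a layout $x$ with the same root page, and the tree costs exactly $w(i,j)+D(x)$.

Conversely, given a layout $x$, apply Lemma 1(b) to the fractional parts of the labels in each interval $(u,u+1)$. Attach the resulting subtrees to the root page of $x$. As the weights are nonnegative, this $k$-rooted tree costs at most $w(i,j)+D(x)$.

Thus the least value of $w(i,j)+D(x)$ is $c(i,j,k)$, and both conversions preserve optimality and the root page. $\square$

We can now prove the main theorem.

THEOREM 1. *Suppose the missing-key weights are zero and $1\le k\le m$. Let $\langle i,j\rangle$ and $\langle i',j'\rangle$ each contain at least $k$ keys, with $i\le i'$ and $j\le j'$, and let $r$ and $r'$ be optimal $k$-key root pages for them. Then the termwise minimum of $r$ and $r'$ is an optimal root page for $\langle i,j\rangle$, and their termwise maximum is an optimal root page for $\langle i',j'\rangle$. In particular, for $k<j-i$ and $1\le u\le k$,*
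$$R_u(i,j-1,k)\lessdot R_u(i,j,k)\lessdot R_u(i+1,j,k).\tag{2}$$

*Proof.* By Lemma 2, take minimum layouts $x$ and $x'$ with root pages $r$ and $r'$. Put
$$y_h=\max(x_h,x'_h),\qquad z_h=\min(x_h,x'_h).$$
Both sequences are nondecreasing. We check that $y$ is a layout for $\langle i,j\rangle$.

* We have $y_h=0$ exactly when $h\le\min(i,i')=i$, and $y_h=k+1$ exactly when $h>\min(j,j')=j$.
* No other value is repeated. Indeed, if $y_h=y_{h+1}=t$ and, say, $x_h=t$, then $t=x_h\le x_{h+1}\le t$. So $x$ repeats $t$, and $t$ is $0$ or $k+1$.
* At $h=\min(r_u,r'_u)$, one of $x_h,x'_h$ equals $u$ and the other is at most $u$, so $y_h=u$.

Thus $y$ is a layout for $\langle i,j\rangle$ with root page $\min(r,r')$. Symmetrically, $z$ is a layout for $\langle i',j'\rangle$ with root page $\max(r,r')$.

For every $h$, the pair $y_h,z_h$ is the pair $x_h,x'_h$ in some order. Hence
$$D(y)+D(z)=D(x)+D(x').\tag{3}$$
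But $D(y)\ge D(x)$ and $D(z)\ge D(x')$ by minimality, so both are equalities. Therefore $y$ and $z$ are minimum layouts, and their root pages are optimal by Lemma 2.

To obtain (2), apply this to $\langle i,j-1\rangle$ and $\langle i,j\rangle$, then to $\langle i,j\rangle$ and $\langle i+1,j\rangle$, and read off the $u$th root key. $\square$

The cases $u=1$ and $u=k$ of (2) together are Theorem 1 of [1]. Ties and zero key weights have needed no separate treatment. Figure 1 illustrates the exchange.

| key | 1 | 2 | 3 | 4 | 5 | 6 | range | root page |
|---|---|---|---|---|---|---|---|---|
| $x$ | 0.1 | **1** | 1.1 | 1.2 | **2** | 3 | $\langle0,5\rangle$ | $(2,5)$ |
| $x'$ | 0 | 0.1 | **1** | **2** | 2.1 | 2.2 | $\langle1,6\rangle$ | $(3,4)$ |
| $y$ | 0.1 | **1** | 1.1 | **2** | 2.1 | 3 | $\langle0,5\rangle$ | $(2,4)$ |
| $z$ | 0 | 0.1 | **1** | 1.2 | **2** | 2.2 | $\langle1,6\rangle$ | $(3,5)$ |

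FIG. 1. *Two layouts with their maximum and minimum, for $m=k=2$. Labels are in base 3, except for the padding value $k+1=3$.*

The form used in § 3 follows at once. Its case $u=k$ is Theorem 2 of [1].

THEOREM 2. *Suppose the missing-key weights are zero and $1\le u\le k\le m$, and let $\rho(i,j)=\max R_u(i,j,k)$. Then*
$$\rho(i,j-1)\le\rho(i,j)\le\rho(i+1,j)\qquad\text{for }k<j-i.$$

*Proof.* If $A\lessdot B$ for finite nonempty sets, the larger of $\max A$ and $\max B$ lies in $B$, so $\max A\le\max B$. Apply this to (2). $\square$

**5. Conclusion.** Once a tree is written as a layout, the cost of each key depends on that key's label alone, and monotonicity reduces to identity (3). This also shows where the hypothesis enters. The cost of an unsuccessful search depends on the positions of both neighboring keys, so the termwise identity does not account for it. Gotlieb's example for $m=2$ [1, § 5] shows that the hypothesis cannot be dropped in general. For $m=1$ it can be dropped, by Knuth's theorem [2], which the argument given here does not cover.
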